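# Multi-step inertial viscosity subgradient extragradient algorithm with freely varying inertial parameters for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a self-adaptive viscosity subgradient extragradient algorithm with $m$ inertial terms. It is applied to solvable pseudomonotone equilibrium problems in a real Hilbert space, under the usual convexity, weak upper semicontinuity and Lipschitz-type assumptions. The strong convergence theorem of Khonchaliew, Petrot and Suwannaprapa relies on a safeguard that makes the inertial terms negligible compared with the viscosity parameter. We determine exactly when this safeguard can be deleted. Let the $j$-th inertial parameter be chosen freely in $[0,\tau_j]$ at each iteration, and put $S=\sum_j\tau_j$. The algorithm converges strongly for all such problems and choices if and only if $S<1$ and $\sum_j(2j+1)\tau_j+2(1-\kappa)(1-S)^2\le1$, where $\kappa$ is an explicit function of the step size and relaxation parameters. For variable parameters of arbitrary sign we give a sufficient condition, which is sharp for stable constant parameters apart from the case of equality. A convergence rate is proved under the strict forms of these conditions, a Hölder error bound and viscosity parameters of order $1/k$.

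*2020 Mathematics Subject Classification.* 65K15, 47H05, 90C33.

*Key words and phrases.* Equilibrium problem, pseudomonotone bifunction, viscosity method, multi-step inertia, subgradient extragradient method.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem, in the form given by Blum and Oettli [5], asks for $x^*\in C$ such that
$$f(x^*,y)\ge0,\qquad\forall y\in C.\tag{1.1}$$
We write $EP(f,C)$ for its solution set. Variational inequalities, convex programs and Nash games can all be written in this form.

For pseudomonotone bifunctions of Lipschitz type, Tran et al. [18] proposed an extragradient method that solves two strongly convex programs over $C$ per iteration. Hieu [10] moved the second program to a half-space and obtained strong convergence through a Halpern step. Yang and Liu [20] used step sizes that do not require the Lipschitz constants.

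In 2025, Khonchaliew, Petrot and Suwannaprapa [13] combined these ideas with the viscosity method [16] and two inertial terms. Their iteration is
$$\begin{cases}w_k=x_k+\theta_{1,k}(x_k-x_{k-1})+\theta_{2,k}(x_{k-1}-x_{k-2}),\\ x_{k+1}=\alpha_kh(w_k)+(1-\alpha_k)\big(\beta_kw_k+(1-\beta_k)z_k\big).\end{cases}\tag{1.2}$$
Here $h$ is a contraction, $\theta_{j,k}\in[0,\tau_j]$, and $z_k$ is the result of a self-adaptive subgradient extragradient step from $w_k$. They proved that $\{x_k\}$ converges strongly to the point $\tilde p=P_{EP(f,C)}h(\tilde p)$. Their proof uses the safeguard
$$\theta_{j,k}\|x_{k+1-j}-x_{k-j}\|\le\epsilon_k,\qquad\epsilon_k/\alpha_k\to0,\tag{1.3}$$
which reduces the inertia to an error term. They also proposed the convergence rate as a question for further study.

Inertia without a safeguard goes back to Alvarez and Attouch [1]. They proved weak convergence of the one-step inertial proximal method for nondecreasing parameters bounded by a constant below $1/3$. Attouch and Cabot [2] treated variable one-step inertia together with relaxation. Weak convergence with two constant inertial parameters was proved by Iyiola and Shehu [11] and, for variational inequalities, by Peng et al. [17]. Strong convergence without a safeguard is known for related one-step [21] and constant two-step [12] methods. General multi-step schemes were analysed in [6, 8] under summability conditions on the inertial terms. All these conditions are sufficient ones.

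In this paper we allow any number $m$ of inertial terms. Their parameters need not be constant, monotone or convergent, and they may depend on the iterates. Let $\mu$ be the parameter of the step size rule and $\beta$ the lower bound for $\beta_k$, and put
$$\nu=\sqrt{\frac{\mu}{2-\mu}},\qquad\kappa=\frac1{(1-\beta)(1+\nu)}>\frac12.\tag{1.4}$$
We prove that strong convergence holds for every problem of the class in [13] and every choice $\theta_{j,k}\in[0,\tau_j]$ if and only if
$$S:=\sum_{j=1}^m\tau_j<1\quad\text{and}\quad\kappa\ge\kappa_\tau:=1+\frac{\sum_{j=1}^m(2j+1)\tau_j-1}{2(1-S)^2}.\tag{1.5}$$
Thus no switching among nonnegative parameters lowers the threshold set by their constant upper bounds. For example, when $\kappa=1$, the safeguard can be removed from (1.2) exactly when $3\tau_1+5\tau_2\le1$. We also give a sufficient condition for parameters of either sign, and a rate under an error bound.

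Several tools come from earlier work. For $m=1$, the weights $t_k$ used below are those of Attouch and Cabot [2], and (1.5) is the non-strict form of their relation for constant parameters. Formula (3.9) is an available storage in the sense of Willems [19]. For constant parameters, our condition is a circle criterion of the kind used in [9, 14]. Lemma 2.2 is a variant of an idea of Maingé [15]. Planar rotations were used in [7] to test conditions on inertia. Rates for non-inertial Halpern iterations under Hölder error bounds appear in [3].

Section 2 collects the preliminaries. Section 3 presents the algorithm and the convergence theorems. Section 4 gives examples and proves that (1.5) is necessary.

## 2. Preliminaries

We write $P_X$ for the metric projection onto a nonempty closed convex set $X$, and $N_X(z)$ for its normal cone at $z$. The subdifferential of $f(x,\cdot)$ at $y$ is $\partial_2f(x,y)$. The letters $K$ and $c$ denote positive constants that do not depend on the iteration index and may change from line to line.

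**Definition 2.1.** The bifunction $f$ is

(i) *pseudomonotone on $C$* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

(ii) *of Lipschitz type on $H$* if there are $c_1,c_2>0$ such that
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad\forall x,y,z\in H.$$

**Lemma 2.1** ([4]). *Let $\varphi:H\to\mathbb R$ be convex and lower semicontinuous, let $X$ be nonempty, closed and convex, and let $w\in H$. Then $\varphi+\frac12\|\cdot-w\|^2$ has a unique minimizer $z$ on $X$, and $w-v-z\in N_X(z)$ for some $v\in\partial\varphi(z)$. In particular, $\varphi(x)-\varphi(z)\ge\langle w-z,x-z\rangle$ for all $x\in X$.*

**Lemma 2.2.** *Let $U_k\ge1$, $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $L=\limsup_kU_k\in[1,\infty]$. There are indices $k_n\to\infty$ such that, with $\sigma_n^2=U_{k_n+1}$:*

*(i) $\sigma_n^2\to L$ and $U_{k_n+1}\ge U_{k_n}-\alpha_{k_n}/n$;*

*(ii) $\max_{k\le k_n}U_k\le K\sigma_n^2$, and $\limsup_nU_{k_n-j}/\sigma_n^2\le1$ for each $j\ge0$.*

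*Proof.* If $L=\infty$, take the indices $k$ for which $U_{k+1}$ exceeds all earlier terms.

Let $L<\infty$ and $\varepsilon>0$. It suffices to find infinitely many $k$ with $U_{k+1}>L-\varepsilon$ and $U_{k+1}\ge U_k-\varepsilon\alpha_k$. Suppose that there is no such $k\ge k'$. For every $l>k'$ with $U_l>L-\varepsilon$, backward induction gives $U_{k'}>U_l+\varepsilon\sum_{k=k'}^{l-1}\alpha_k$. Since $l$ can be arbitrarily large, this is impossible. $\square$

## 3. Main results

Throughout this section, $h:H\to H$ is a $\rho$-contraction, $EP(f,C)\ne\emptyset$, and $f$ satisfies the assumptions of [13]:

- (A1) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;
- (A2) $f(x,\cdot)$ is convex, subdifferentiable and lower semicontinuous on $H$ for each $x\in H$;
- (A3) $f$ is pseudomonotone on $C$;
- (A4) $f$ is of Lipschitz type on $H$.

Under these assumptions, $f(x,x)=0$ on $C$ and $EP(f,C)$ is closed and convex [13, Remark 3.2]. Hence $P_{EP(f,C)}h$ has a unique fixed point $\tilde p$.

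---

**Algorithm: Multi-step Inertial Viscosity Subgradient Extragradient Algorithm (Multi-step IVSE Algorithm)**

**Initialization.** Take $m\ge1$, $\lambda_1>0$, $\mu\in(0,1)$ and $0\le\beta\le\beta_k\le\bar\beta<1$. Take $\alpha_k\in(0,1)$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Pick $x_{1-m},\dots,x_1\in H$ and set $k=1$.

**Step 1.** Choose real numbers $\theta_{1,k},\dots,\theta_{m,k}$ and a vector $e_k$, subject to $\|e_k\|/\alpha_k\to0$. Put
$$\hat w_k=x_k+\sum_{j=1}^m\theta_{j,k}(x_{k+1-j}-x_{k-j}),\qquad w_k=\hat w_k+e_k.$$

**Step 2.** Compute $y_k=\arg\min\{\lambda_kf(w_k,y)+\frac12\|y-w_k\|^2:y\in C\}$.

**Step 3.** Take $v_k\in\partial_2f(w_k,y_k)$ with $w_k-\lambda_kv_k-y_k\in N_C(y_k)$, and put
$$T_k=\{z\in H:\langle w_k-\lambda_kv_k-y_k,z-y_k\rangle\le0\}.$$

**Step 4.** Compute $z_k=\arg\min\{\lambda_kf(y_k,y)+\frac12\|y-w_k\|^2:y\in T_k\}$.

**Step 5.** Put $x_{k+1}=\alpha_kh(w_k)+(1-\alpha_k)(\beta_kw_k+(1-\beta_k)z_k)$.

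**Step 6.** With $\Lambda_k=f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)$, put
$$\lambda_{k+1}=\begin{cases}\min\left\{\lambda_k,\dfrac{\mu(\|w_k-y_k\|^2+\|z_k-y_k\|^2)}{2\Lambda_k}\right\},&\Lambda_k>0,\\ \lambda_k,&\text{otherwise}.\end{cases}$$
Increase $k$ by one and return to Step 1.

---

**Remark 3.1.** Steps 2–6 are those of [13]. Inertial terms that obey (1.3) can be placed in $e_k$. The theorem of [13] is therefore the case $\tau_1=\dots=\tau_m=0$ of Theorem 3.1 below, for which $\kappa_\tau=1/2<\kappa$.

The first lemma sharpens the usual estimate for one subgradient extragradient step. Put $r_k=(1-\beta_k)(w_k-z_k)$, and let $\kappa$ be as in (1.4).

**Lemma 3.1.** *We have $\inf_k\lambda_k>0$. There is a summable sequence $\eta_k\ge0$ such that, for all large $k$:*

*(i) $\langle r_k,w_k-p\rangle\ge(\kappa-\eta_k)\|r_k\|^2\ge\frac12\|r_k\|^2$ for every $p\in EP(f,C)$;*

*(ii) $\|w_k-y_k\|+\|y_k-z_k\|\le K\|r_k\|$.*

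*Moreover, if $k_n\to\infty$, $r_{k_n}\to0$ and $w_{k_n}\rightharpoonup x^*$, then $x^*\in EP(f,C)$.*

The proof is given in the Appendix.

We now fix one run of the algorithm and describe how the inertia propagates. All indices are at least $1-m$, and we put $\theta_{j,k}=0$ for $k\le0$. Let $\Theta$ be the lower triangular matrix with entries $\Theta(k,k-j)=\theta_{j,k}$ for $1\le j\le m$ and zeros elsewhere. Put $G=(I-\Theta)^{-1}$. Then $G(i,i)=1$, and for $k>i$,
$$G(k,i)=\sum_j\theta_{j,k}G(k-j,i)=\sum_jG(k,i+j)\,\theta_{j,i+j}.\tag{3.1}$$
We call the parameters *stable* if $|G(k,i)|\le Kq^{k-i}$ for some $q\in(0,1)$ and all $k\ge i$. By (3.1), it is enough to check this for large $i$. For stable parameters, put
$$t_i=\sum_{l\ge i}G(l,i),\qquad E(k,i)=\sum_{l>k}G(l,i)\quad(k\ge i).$$
If also $\liminf_kt_k>0$, put
$$\kappa_*=\lim_{n\to\infty}\ \sup_u\ \frac{\frac12\sum_kt_k^2u_k^2+\sum_{i<k}t_kE(k,i)u_ku_i}{\sum_kt_ku_k^2},\tag{3.2}$$
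where $u$ ranges over the nonzero finitely supported real sequences that vanish for $k<n$.

We use either of the following conditions.

- **(C1)** $0\le\theta_{j,k}\le\tau_j$ for all $j,k$, and (1.5) holds.
- **(C2)** The parameters are stable, $\liminf_kt_k>0$, and $\kappa>\kappa_*$.

Under (C1) the parameters are stable. Indeed, $0\le G(k,i)\le\gamma_{k-i}$, where the Taylor coefficients $\gamma_n$ of $(1-\sum_j\tau_j\zeta^j)^{-1}$ decay geometrically.

Put $\hat w_k=x_k$ for $k\le0$, and define
$$g_k=\hat w_k-x_{k+1},\qquad\ell_k=x_{1-m}-\sum_{i<k}t_ig_i,\qquad b_k=\sum_{i<k}E(k,i)g_i,\qquad Y_k=\sum_{i<k}q^{k-i}\|g_i\|^2.$$
The point $\ell_k$ is the limit that the iterates would reach if only the inertia acted from time $k$ onward.

The differences $d_k=x_{k+1}-x_k$ satisfy $(I-\Theta)d=-g$, so $d=-Gg$. Summing gives
$$x_{k+1}=\ell_{k+1}+\sum_{i\le k}E(k,i)g_i.$$
Since $E(k,k)=t_k-1$, it follows that
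$$\ell_{k+1}=\ell_k-t_kg_k,\qquad\hat w_k=\ell_k+b_k,\qquad\|x_k-\ell_k\|^2\le KY_k.\tag{3.3}$$

The next lemma contains the main estimate.

**Lemma 3.2.** *Assume (C1) or (C2). There are numbers $N_k\ge0$ such that, for all large $k$, we have $c\le t_k\le K$, $\|b_k\|^2\le KN_k$, $N_k\le KY_k$ and*
$$N_{k+1}-N_k+t_k\langle g_k,b_k\rangle+\tfrac12t_k^2\|g_k\|^2\le\kappa t_k\|g_k\|^2-D_k,\tag{3.4}$$
*where $D_k=c\min\{\|g_k\|^2,\|g_k-g_{k-1}\|^2\}$. Under (C2), or under (C1) with $\kappa>\kappa_\tau$, one can take $D_k=c\|g_k\|^2$.*

*Proof.* **Case 1: (C1) holds.** Put
$$\bar t=\frac1{1-S},\qquad M=\bar t\sum_jj\tau_j,\qquad E_n=\sum_{l>n}\gamma_l,\qquad A=\sum_{n\ge1}E_n.$$
We have $\sum_n\gamma_n=\bar t$ and $\sum_nn\gamma_n=\bar tM$. Hence
$$A=\bar tM-\bar t+1,\qquad\kappa_\tau=A+\bar t/2.\tag{3.5}$$
Also $1\le t_k\le\bar t$ and $0\le E(k,i)\le E_{k-i}$. In particular,
$$\sum_{i<k}E(k,i)\le A-\big(E_1-E(k,k-1)\big).\tag{3.6}$$

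We claim that
$$\sum_{l>k}t_lE(l,k)\le A\,t_k.\tag{3.7}$$
Termwise comparison does not give this, because $t_k$ may be much smaller than $\bar t$. To prove it, put
$$s_k=\sum_{l\ge k}(l-k)G(l,k),\qquad\phi_k=s_k-Mt_k,\qquad a_{j,k}=\theta_{j,k+j}\,t_{k+j}\in[0,\tau_j\bar t\,].$$
The second identity in (3.1) gives
$$t_k=1+\sum_ja_{j,k},\qquad s_k=\sum_j\theta_{j,k+j}(s_{k+j}+jt_{k+j}).$$
Therefore
$$\phi_k=\sum_j\theta_{j,k+j}\phi_{k+j}-\sum_jj(\tau_j\bar t-a_{j,k}).\tag{3.8}$$
The sequence $\{\phi_k\}$ is bounded, and (3.8) shows that $\sup_k\phi_k^+\le S\sup_k\phi_k^+$. Thus $\phi_k\le0$ for all $k$. Using (3.8) again,
$$\phi_k\le-\sum_j(\tau_j\bar t-a_{j,k})=t_k-\bar t\le\frac{t_k}{\bar t}-1.$$
Consequently
$$\sum_{l>k}E(l,k)=s_k-t_k+1\le\Big(M-1+\frac1{\bar t}\Big)t_k=\frac{At_k}{\bar t}.$$
Since $t_l\le\bar t$, this proves (3.7).

Now define
$$N_k=\frac12\sum_{i<k}\|g_i\|^2\sum_{l\ge k}t_lE(l,i).$$
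Stability gives $N_k\le KY_k$. The Cauchy–Schwarz inequality and (3.6) give $\|b_k\|^2\le2AN_k$. Moreover,
$$N_{k+1}-N_k=\frac12\|g_k\|^2\sum_{l>k}t_lE(l,k)-\frac{t_k}2\sum_{i<k}E(k,i)\|g_i\|^2,$$
$$t_k\langle g_k,b_k\rangle=\frac{t_k}2\sum_{i<k}E(k,i)\big(\|g_k\|^2+\|g_i\|^2-\|g_k-g_i\|^2\big).$$
By (3.5)–(3.7), the left side of (3.4) is at most
$$\kappa_\tau t_k\|g_k\|^2-\frac{t_k}2\Big[\big(E_1-E(k,k-1)\big)\|g_k\|^2+E(k,k-1)\|g_k-g_{k-1}\|^2\Big].$$
So (3.4) holds with $c=\kappa-\kappa_\tau+E_1/2$. This constant is positive: if $S>0$ then $E_1>0$, and if $S=0$ then $\kappa>\kappa_\tau$. When $\kappa>\kappa_\tau$, we may instead take $D_k=(\kappa-\kappa_\tau)\|g_k\|^2$.

**Case 2: (C2) holds.** Choose a positive $\kappa'\in(\kappa_*,\kappa)$. For a finitely supported sequence $u$ in $H$, put
$$\mathcal B(u)=\sum_l\Big(\kappa't_l-\frac12t_l^2\Big)\|u_l\|^2-\sum_{i<l}t_lE(l,i)\langle u_l,u_i\rangle.$$
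Apply (3.2) to each coordinate in an orthonormal basis of the span of the $u_l$. This gives $\mathcal B(u)\ge c\sum_l\|u_l\|^2$ whenever $u$ is supported on sufficiently large indices. For large $k$, define
$$N_k=\sup_u\Big\{\sum_{l\ge k}t_l\Big\langle u_l,\sum_{i<k}E(l,i)g_i\Big\rangle-\mathcal B(u)\Big\},\tag{3.9}$$
where $u$ has finite support in $[k,\infty)$.

Since $\|\sum_{i<k}E(l,i)g_i\|\le Kq^{l-k}\sqrt{Y_k}$, we have $N_k\le KY_k$. Taking $u$ supported at $k$, with $u_k=b_k/(2\kappa')$, gives $N_k\ge t_k\|b_k\|^2/(4\kappa')$. Restricting the supremum to sequences with $u_k=g_k$ gives
$$N_k\ge N_{k+1}+t_k\langle g_k,b_k\rangle+\tfrac12t_k^2\|g_k\|^2-\kappa't_k\|g_k\|^2.$$
This implies (3.4) with $D_k=c\|g_k\|^2$. $\square$

We can now prove the strong convergence theorem.

**Theorem 3.1.** *Let $f$ satisfy (A1)–(A4), let $EP(f,C)\neq\emptyset$, and let $h$ be a $\rho$-contraction. If (C1) or (C2) holds, then the sequence $\{x_k\}$ generated by the Multi-step IVSE Algorithm converges strongly to $\tilde p=P_{EP(f,C)}h(\tilde p)$.*

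*Proof.* After a translation we may assume that $\tilde p=0$. Then
$$\langle h(0),p\rangle\le0,\qquad\forall p\in EP(f,C).\tag{3.10}$$
Throughout the proof, $k$ is large enough for Lemmas 3.1 and 3.2 to apply.

**Step 1: an energy inequality.** Put $V_k=\frac12\|\ell_k\|^2+N_k$ and $Z_k=1+V_k$. By (3.3) and (3.4),
$$V_{k+1}\le V_k+t_k\big(\kappa\|g_k\|^2-\langle g_k,\hat w_k\rangle\big)-D_k.$$
With $\xi_k=h(w_k)-w_k+r_k$, Step 5 of the algorithm reads
$$x_{k+1}=w_k-r_k+\alpha_k\xi_k,\qquad\text{so that}\qquad g_k=r_k-\alpha_k\xi_k-e_k.\tag{3.11}$$
Lemma 3.2 gives $\|\hat w_k\|\le K\sqrt{Z_k}$, and Lemma 3.1(i) gives $\|r_k\|\le2\|w_k\|$. Hence $w_k$, $r_k$, $\xi_k$ and $g_k$ all have norm at most $K\sqrt{Z_k}$. Since $h$ is a contraction,
$$\langle\xi_k,w_k\rangle\le-(1-\rho)\|w_k\|^2+\langle h(0),w_k\rangle+\|r_k\|\|w_k\|.$$
Substituting (3.11) into the bound for $V_{k+1}$ and using Lemma 3.1(i), we obtain
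$$V_{k+1}\le V_k+K\eta_k\|r_k\|^2-D_k-t_k\alpha_k\Gamma_k,\tag{3.12}$$
where
$$\Gamma_k=(1-\rho)\|w_k\|^2-\langle h(0),w_k\rangle-K\|r_k\|\sqrt{Z_k}-K\Big(\alpha_k+\frac{\|e_k\|}{\alpha_k}\Big)Z_k.$$
Note that $|\Gamma_k|\le KZ_k$.

The second term on the right of (3.12) is at most $K_1\eta_kZ_k$ for some constant $K_1$. Put $\pi_k=\prod_{i\ge k}(1+K_1\eta_i)$ and $U_k=\pi_kZ_k$. Then $1\le\pi_k\to1$, and
$$U_{k+1}\le U_k-\pi_{k+1}(D_k+t_k\alpha_k\Gamma_k)\le(1+K\alpha_k)U_k-D_k.\tag{3.13}$$

Let $L=\limsup_kU_k$, which may be infinite. Suppose that $L>1$, and take $k_n$ and $\sigma_n$ from Lemma 2.2. Iterating the last bound in (3.13) over $j+1$ steps and using Lemma 2.2(ii), we get, for each fixed $j\ge0$,
$$U_{k_n-j}/\sigma_n^2\to1,\qquad D_{k_n-j}/\sigma_n^2\to0.\tag{3.14}$$

**Step 2: $g_{k_n-j}=o(\sigma_n)$ for each $j\ge0$.** Suppose not. Then for some $j$ and $\varepsilon>0$, along a subsequence, $\|g_{l_n}\|\ge\varepsilon\sigma_n$, where $l_n=k_n-j$. By (3.14) and the form of $D_k$, we must have $g_{l_n-1}=g_{l_n}+o(\sigma_n)$. By induction, $g_{l_n-i}=g_{l_n}+o(\sigma_n)$ for each fixed $i$. Thus, for every fixed integer $J\ge1$,
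$$\|\ell_{l_n+1-J}-\ell_{l_n+1}\|=\Big\|\sum_{i=0}^{J-1}t_{l_n-i}g_{l_n-i}\Big\|\ge cJ\varepsilon\sigma_n-o(\sigma_n).$$
The left side is at most $(2\sqrt2+o(1))\sigma_n$, because $\|\ell_k\|^2\le2U_k$. For large $J$ this is a contradiction.

**Step 3: conclusion.** Lemma 2.2(ii) gives $\max_{i\le k_n}\|g_i\|\le K\sigma_n$. By Step 2 and dominated convergence, $Y_{k_n}=o(\sigma_n^2)$. Hence $N_{k_n}=o(\sigma_n^2)$ and $b_{k_n}=o(\sigma_n)$, while (3.11) gives $r_{k_n}=o(\sigma_n)$. It follows from (3.3) and (3.14) that
$$\frac{\|w_{k_n}\|^2}{\sigma_n^2}=\frac{2V_{k_n}}{\sigma_n^2}+o(1)\longrightarrow2\Big(1-\frac1L\Big)>0.$$

Next, $\limsup_n\langle h(0),w_{k_n}\rangle/\sigma_n^2\le0$. For $L=\infty$ this holds because $\|w_{k_n}\|\le K\sigma_n$. For $L<\infty$, the sequence $\{w_{k_n}\}$ is bounded and $r_{k_n}\to0$. Its weak cluster points then lie in $EP(f,C)$ by Lemma 3.1, and (3.10) applies.

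We conclude that $\liminf_n\Gamma_{k_n}/\sigma_n^2>0$. By (3.13), $U_{k_n+1}\le U_{k_n}-c\alpha_{k_n}$ for all large $n$, which contradicts Lemma 2.2(i).

Therefore $L=1$ and $V_k\to0$. This gives $\ell_k\to0$ and $b_k\to0$, and hence $w_k\to0$ and $r_k\to0$. By (3.11), $x_k\to0$. $\square$

Condition (C2) is easy to check near constant parameters. Let $\theta_1,\dots,\theta_m\in\mathbb R$ be such that $Q(\zeta)=1-\sum_j\theta_j\zeta^j$ has no zero in the closed unit disc. Write $1/Q(\zeta)=\sum_n\gamma_n\zeta^n$, $\bar t=1/Q(1)>0$ and $E_n=\sum_{l>n}\gamma_l$, and define
$$\Psi(\omega)=\frac{\bar t}2+\sum_{n\ge1}E_n\cos n\omega.$$
We have
$$\frac1{(1-\zeta)Q(\zeta)}=\frac{\bar t}{1-\zeta}-\sum_{n\ge0}E_n\zeta^n,\qquad E_0=\bar t-1.$$
Since $\operatorname{Re}\frac1{1-\zeta}=\frac12$ on the unit circle,
$$\Psi(\omega)=1-\operatorname{Re}\frac1{(1-\zeta)Q(\zeta)},\qquad\zeta=e^{i\omega}\ne1.\tag{3.15}$$

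**Corollary 3.1.** *Let $Q$ have no zero in the closed unit disc, and let $\kappa>\max\Psi$. There is $\varepsilon>0$ such that (C2), and hence the conclusion of Theorem 3.1, holds whenever $|\theta_{j,k}-\theta_j|\le\varepsilon$ for all $j,k$.*

*Proof.* For the constant parameters and $i\ge1$, we have $t_i=\bar t$ and $E(k,i)=E_{k-i}$. By Parseval's identity, $\kappa_*=\max\Psi$.

Choose $q\in(0,1)$ with $\sum_n|\gamma_n|q^{-n}<\infty$. The lower triangular matrices $X$ indexed by the positive integers, with finite norm $\sum_nq^{-n}\sup_i|X(i+n,i)|$, form a Banach algebra. Inversion in this algebra is continuous. So for small $\varepsilon$ the perturbed parameters are stable, and both $\sup_{i\ge1}|t_i-\bar t|$ and $\sum_n\sup_{i\ge1}|E(i+n,i)-E_n|$ are as small as we wish. Hence $\kappa_*<\kappa$. $\square$

We end this section with a convergence rate. Let $y_\lambda(w)$ denote the minimizer of $\lambda f(w,\cdot)+\frac12\|\cdot-w\|^2$ on $C$.

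**Theorem 3.2.** *In Theorem 3.1, assume (C2), or (C1) with $\kappa>\kappa_\tau$. Let $k\alpha_k\to\alpha\in(0,\infty)$ and $\|e_k\|=O(k^{-2})$. Suppose that, for some $\delta\in(0,1]$,*
$$\operatorname{dist}(w,EP(f,C))\le K\|w-y_\lambda(w)\|^\delta$$
*for all $w$ near $\tilde p$ and all $\lambda\in[\inf_k\lambda_k,\lambda_1]$. Then $\|x_k-\tilde p\|=O(k^{-s})$ for every $s>0$ with*
$$s\le\frac\delta{4-2\delta}\qquad\text{and}\qquad s<\alpha(1-\rho)\liminf_kt_k.$$

*Proof.* We keep the notation of the previous proof, so that $\tilde p=0$, $w_k\to0$, and all the sequences are bounded. By (3.10), the error bound and Lemma 3.1(ii),
$$\langle h(0),w_k\rangle\le\|h(0)\|\operatorname{dist}(w_k,EP(f,C))\le K\|r_k\|^\delta.$$
Now $D_k=c_0\|g_k\|^2$ for some $c_0>0$. Put $W_k=V_k+\frac{c_0}2Y_k$. We have
$$Y_{k+1}\le qY_k+\|g_k\|^2,\qquad\|r_k\|^2\le2\|g_k\|^2+K\alpha_k^2,\qquad\|w_k\|^2\ge2W_k-K\sqrt{Y_k}-K\alpha_k.$$
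Since $\eta_k\to0$, (3.12) gives, for large $k$,
$$W_{k+1}\le\big(1-2(1-\rho)t_k\alpha_k\big)W_k-c(\|r_k\|^2+Y_k)+K\alpha_k\big(\|r_k\|^\delta+\sqrt{Y_k}+\alpha_k\big).$$
By Young's inequality, the last two terms add up to at most $K\alpha_k^{2/(2-\delta)}\le Kk^{-1-2s}$. Choose $s'$ with $s<s'<\alpha(1-\rho)\liminf_kt_k$. For large $k$,
$$W_{k+1}\le(1-2s'/k)W_k+Kk^{-1-2s}.$$
Induction gives $W_k=O(k^{-2s})$, and (3.3) gives $\|x_k\|^2\le KW_k$. $\square$

## 4. Examples and sharpness

The examples in this section are exact computations. The first one yields the converse of Theorem 3.1.

**Example 4.1.** Let the parameters $\theta_{j,k}=\theta_j$ be constant, let $Q$ have no zero in the closed unit disc, and suppose that $\kappa<\max\Psi$. Take $\beta_k=\beta$ and $e_k=0$, with any admissible $\lambda_1$ and $\{\alpha_k\}$.

Choose $\zeta=e^{i\omega}\ne1$ with $\Psi(\omega)>\kappa$, and define $a\in\mathbb C$ by
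$$\frac\kappa a=1-\frac1{(1-\zeta)Q(\zeta)}.\tag{4.1}$$
By (3.15), $\operatorname{Re}(1/a)>1$. Hence $R:=|1-a|\in(0,1)$ and $\operatorname{Re}\frac a{1-a}>0$. Also $\operatorname{Re}(\kappa/a)>1/2$ and $a\ne\kappa$, so $0<|1-a/\kappa|<1$.

Let $H=C=\mathbb C=\mathbb R^2$, and let $B$ be the closed disc of radius $R$ centred at $0$. The map
$$\Phi(x)=\frac a{1-a}\,x+\frac{|a|^2}{R^2(1-R)}\,(x-P_Bx)$$
is Lipschitz and strongly monotone, and $\Phi(0)=0$. Let $\chi$ equal $1+\nu$ on $[0,R]$, equal $R^2$ on $[1,\infty)$, and be affine on $[R,1]$. Define
$$F(x)=\frac{\chi(|x|)}{\lambda_1}\Phi(x),\qquad f(x,y)=\langle F(x),y-x\rangle,\qquad h(x)=\Big(1-\frac a\kappa\Big)x.$$
The map $F$ is Lipschitz. It is pseudomonotone, being a positive scalar function times a monotone map. Thus (A1)–(A4) hold, $EP(f,C)=\{0\}$, and $h$ is a contraction. Direct substitution gives
$$\lambda_1F(x)=ax\quad\text{if }|x|=1,\qquad\lambda_1F(x)=\frac{(1+\nu)a}{1-a}\,x\quad\text{if }|x|=R.$$

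Suppose that $|w_k|=1$ and $\lambda_k=\lambda_1$. Then
$$y_k=(1-a)w_k,\qquad T_k=H,\qquad z_k=\big(1-(1+\nu)a\big)w_k,\qquad\Lambda_k=\nu^2|a|^2/\lambda_1.$$
Since $\mu(1+\nu^2)=2\nu^2$, Step 6 gives $\lambda_{k+1}=\lambda_1$. Furthermore,
$$\beta w_k+(1-\beta)z_k=(1-a/\kappa)w_k=h(w_k).$$
So $x_{k+1}=(1-a/\kappa)w_k$, whatever the value of $\alpha_k$.

Now start from $x_k=(1-a/\kappa)\zeta^{-k}$ for $1-m\le k\le1$. If this formula holds up to index $k$, then by (4.1),
$$w_k=\big(1-(1-\zeta)Q(\zeta)\big)(1-a/\kappa)\zeta^{-k-1}=\zeta^{-k-1}.$$
Hence it also holds at index $k+1$. The iterates rotate on a circle of positive radius and do not converge.

**Theorem 4.1.** *Fix $m$, $\mu$, $\beta$, $\bar\beta$, $\lambda_1$ and $\{\alpha_k\}$ as in the algorithm, and let $\tau_1,\dots,\tau_m\ge0$. The following are equivalent.*

*(i) For every solvable problem satisfying (A1)–(A4) and every contraction $h$, each run of the Multi-step IVSE Algorithm with $\theta_{j,k}\in[0,\tau_j]$ converges strongly to $\tilde p$.*

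*(ii) Condition (1.5) holds.*

*If (1.5) fails, there is a nonconvergent run with constant parameters and $e_k=0$ for a Lipschitz pseudomonotone variational inequality in $\mathbb R^2$ with a unique solution.*

*Proof.* Theorem 3.1 shows that (ii) implies (i).

Suppose that $S<1$ and $\kappa<\kappa_\tau$, and take $\theta_j=\tau_j$. Then $Q$ has no zero in the closed unit disc, and $\Psi(0)=\kappa_\tau$ by (3.5). So Example 4.1 applies.

If $S\ge1$, replace each $\tau_j$ by $s\tau_j$ with $0<s<1/S$. The corresponding threshold is at least
$$1+\frac{3sS-1}{2(1-sS)^2},$$
which tends to infinity as $s\uparrow1/S$. The previous case then applies. $\square$

Example 4.1 also shows that the bound $\max\Psi$ in Corollary 3.1 cannot be lowered.

**Example 4.2.** Let $\beta=\nu/(1+\nu)$, so that $\kappa=1$. Condition (1.5) becomes
$$3\tau_1+5\tau_2+\dots+(2m+1)\tau_m\le1,$$
and so $S\le1/3$. A negative parameter allows a larger total. For $(\theta_1,\theta_2)=(0.55,-0.15)$, the zeros of $Q$ lie outside the closed unit disc, and (3.15) gives
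$$1-\Psi(\omega)=\frac{0.3-0.8\cos\omega+0.6\cos^2\omega}{2|Q(e^{i\omega})|^2}>0.$$
By Corollary 3.1, every parameter sequence that stays close enough to this pair gives strong convergence, although $\theta_1+\theta_2=0.4$.

**Example 4.3.** Let $H=C=\mathbb R$, $f=0$, $h(x)=\rho x$ with $\frac12<\rho<1$, and $\alpha_k=1/(k+2)$. Under the safeguard (1.3) with $\epsilon_k=O(k^{-2})$, iteration (1.2) becomes
$$x_{k+1}=(1-(1-\rho)\alpha_k)(x_k+e_k),\qquad|e_k|\le2\epsilon_k.$$
The products $\Pi_k=\prod_{i<k}(1-(1-\rho)\alpha_i)$ have exact order $k^{-(1-\rho)}$, and $\sum_k\epsilon_k/\Pi_k<\infty$. So for large $|x_1|$, the error has exact order $k^{-(1-\rho)}$, however the inertial parameters are chosen within the safeguard.

Now keep the same $\alpha_k$ and take $e_k=0$ and $\theta_{j,k}=\tau_j$, with $0<S<1$ and $\kappa>\kappa_\tau$. Theorem 3.2 gives every exponent below $\min\{\frac12,\frac{1-\rho}{1-S}\}$, and this number exceeds $1-\rho$.

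## 5. Conclusions

Under the assumptions of [13], condition (1.5) characterizes the bounds within which any finite number of nonnegative inertial parameters may vary freely without destroying strong convergence. The case of equality is included. Condition (C2) covers parameters of either sign, and Theorem 3.2 gives a rate under an error bound. We have not shown that (C2) is sharp for general nonconstant parameters. Apart from the parameters covered by (C1), we have also not decided the case $\kappa=\kappa_*$.

## Appendix

*Proof of Lemma 3.1.* The argument follows [13, 20] up to (A.1). The test point $x=y_k$ then gives the sharper constant.

By Lemma 2.1 the algorithm is well defined, and $C\subset T_k$. By (A4), the nonincreasing sequence $\{\lambda_k\}$ is bounded below by $\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$. Put $\mu_k=\mu\lambda_k/\lambda_{k+1}$. Then $\mu_k\ge\mu$ and $\sum_k(\mu_k-\mu)<\infty$.

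Let $k$ be so large that $\mu_k\le(1+\mu)/2$, and put $\nu_k=\sqrt{\mu_k/(2-\mu_k)}$. These numbers are bounded away from $1$, and satisfy $\nu_k\ge\nu$ and $\sum_k(\nu_k-\nu)<\infty$. Write
$$a=w_k-y_k,\qquad b=y_k-z_k,\qquad\Delta=\frac{\mu_k}2(\|a\|^2+\|b\|^2).$$

Step 6 gives $\lambda_k\Lambda_k\le\Delta$. Since $v_k\in\partial_2f(w_k,y_k)$ and $z_k\in T_k$,
$$\lambda_k\big(f(w_k,z_k)-f(w_k,y_k)\big)\ge\lambda_k\langle v_k,z_k-y_k\rangle\ge-\langle a,b\rangle.$$
Thus $\lambda_kf(y_k,z_k)\ge-\langle a,b\rangle-\Delta$. Applying Lemma 2.1 to Step 4, we obtain
$$\lambda_kf(y_k,x)\ge\langle a+b,x-z_k\rangle-\langle a,b\rangle-\Delta,\qquad\forall x\in C.\tag{A.1}$$

Take $x=y_k$ in (A.1). Since $f(y_k,y_k)=0$, we get $\|b\|^2\le\Delta$, that is, $\|b\|\le\nu_k\|a\|$. Hence $(1-\nu_k)\|a\|\le\|a+b\|$. As $r_k=(1-\beta_k)(a+b)$ and $\beta_k\le\bar\beta<1$, this proves (ii).

Next take $x=p\in EP(f,C)$. By (A3), $f(y_k,p)\le0$, and so
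$$\langle a+b,w_k-p\rangle\ge\frac12\|a+b\|^2+\frac{1-\mu_k}2(\|a\|^2+\|b\|^2).$$
The function $s\mapsto(1+s)^2/(1+s^2)$ increases on $[0,1]$, and $\|b\|\le\nu_k\|a\|$. Therefore
$$\|a+b\|^2\le\frac{(1+\nu_k)^2}{1+\nu_k^2}(\|a\|^2+\|b\|^2).$$
Since $1-\mu_k=(1-\nu_k^2)/(1+\nu_k^2)$, it follows that
$$\langle a+b,w_k-p\rangle\ge\frac{\|a+b\|^2}{1+\nu_k},\qquad\text{and hence}\qquad\langle r_k,w_k-p\rangle\ge\frac{\|r_k\|^2}{(1-\beta)(1+\nu_k)}.$$
This is (i), with the summable sequence $\eta_k=\kappa-\frac1{(1-\beta)(1+\nu_k)}$.

Finally, let $r_{k_n}\to0$ and $w_{k_n}\rightharpoonup x^*$. By (ii), $y_{k_n}\rightharpoonup x^*$, so $x^*\in C$. For each $x\in C$, the right side of (A.1) tends to zero along $k_n$. Since $\inf_k\lambda_k>0$, assumption (A1) gives
$$f(x^*,x)\ge\limsup_nf(y_{k_n},x)\ge0.$$
Thus $x^*\in EP(f,C)$. $\square$
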